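\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Ptwo}{\mathcal P_2(\R)}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\GMM}{GMM}
\DeclareMathOperator{\MM}{MM}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sobolev Regularized MMD Flows with Distance Kernels:\\ An Elementary Existence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
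We consider maximum mean discrepancy (MMD) functionals on the real line with the kernels $\pm|x-y|$ and a Sobolev penalty on the quantile function. For the positive kernel, Duong, Rux, Stein and Steidl showed that generalized minimizing movements exist and solve a Cauchy problem for the limiting subdifferential. Their proof invokes the theory of Rossi and Savar\'e, which rests on variational interpolants and Young measures. We give a direct proof that needs neither. Comparing each implicit Euler step with one step of convex--concave splitting yields a sharp energy inequality, and this inequality forces the discrete velocities to converge strongly. The same argument covers the existence theorem for the negative kernel. It also shows that the result for the positive kernel remains true without the Sobolev term.
\end{abstract}

\section{Introduction}

Wasserstein gradient flows of the maximum mean discrepancy (MMD) with the distance kernels $K(x,y)=\pm|x-y|$ describe particles that attract and repel each other through non-smooth forces. On the real line, they can be studied as flows of quantile functions in $L_2(0,1)$. This was done for the interaction energy in \cite{BCDP15} and for the full MMD with the negative kernel in \cite{DSBHS}. In both cases the functional on $L_2(0,1)$ is convex. For recent work on negative power kernels in higher dimensions, see \cite{FKS,RSW}.

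Convexity is lost for the full MMD with the positive kernel. Duong, Rux, Stein and Steidl \cite{DRSS} added a Sobolev term and obtained an existence theorem for each sign. The one for the negative kernel \cite[Thm.~3.4]{DRSS} belongs to the classical convex theory. The harder one \cite[Thm.~3.10]{DRSS} concerns the positive kernel. It states that generalized minimizing movements exist and that all of them satisfy $\dot g\in-\partial_lF(g)$, where $\partial_lF$ is the limiting subdifferential of the regularized functional.

The difficulty lies in this inclusion. The usual estimates give only weak convergence of the discrete velocities, while the sets $\partial_lF(u)$ need not be convex. In \cite{DRSS}, this step is delegated to a general theorem of Rossi and Savar\'e \cite[Thm.~3]{RS}. Its proof uses De Giorgi's variational interpolants, that is, minimizers for all intermediate step sizes, to obtain a sharp energy inequality. It then identifies the limit by Young measures for the weak topology of a Hilbert space. The metric theory in \cite[Chs.~2--3]{AGS} also relies on these interpolants; see \cite{MR} for a recent account. They can be avoided for $C^{1,\alpha}$ perturbations of convex functionals \cite[Sec.~4]{JST}, but the MMD term is not differentiable if the target has atoms.

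In this paper, we prove both existence theorems of \cite{DRSS} directly. We write the functional as a difference $A-B$ of convex functionals and test each implicit step with a single competitor, namely the step that is implicit in $A$ and explicit in $B$. This has the following benefits:
\begin{itemize}
\item The sharp energy inequality follows from two subgradient inequalities, see Lemma~\ref{lem:step}. No variational interpolants, slopes or measurable selections occur.
\item Expanding a square then gives strong convergence of the discrete velocities, see Proposition~\ref{prop:main}. The inclusion follows from the definition of $\partial_lF$, without Young measures or calculus rules for $\partial_lF$.
\item For the positive kernel, the Sobolev term can be dropped, see Remark~\ref{rem:unreg}. The convergence of the scheme in this case was left open in \cite[Rem.~3.11]{DRSS}.
\end{itemize}

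Several ingredients are borrowed. The splitting step and its energy decay are known from \cite{ES,Eyre}. Combining a sharp energy inequality with a chain rule is De Giorgi's strategy, as in \cite{AGS,RS}. The use of a chain rule to turn weak into strong convergence of velocities in a non-convex inclusion goes back to \cite{BCC}, see also \cite{CS}. Our contribution is to use the splitting step as a competitor in the fully implicit scheme, which we have not seen elsewhere. This exploits the form $A-B$ and does not recover the full generality of \cite{RS}.

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} fixes the notation. Subsection~\ref{sec:both} introduces the functionals and contains the whole convergence argument. The theorems for the negative and the positive kernel are deduced in Subsections~\ref{sec:neg} and~\ref{sec:pos}, which are independent of each other. The appendix is needed only for the negative kernel.

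\section{Gradient Flows and Minimizing Movements}\label{sec:prelim}

This section collects the definitions, first for functions and then for measures. We use textbook facts on convex functions and on Sobolev spaces without further comment.

\subsection{Flows on \texorpdfstring{$L_2(0,1)$}{L2(0,1)}}

Let $X\coloneqq L_2(0,1)$ with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $0<T<\infty$, we denote those of $X_T\coloneqq L_2(0,T;X)$ by $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$. A dot stands for the time derivative.

Let $F\colon X\to(-\infty,\infty]$ and $u\in\dom(F)\coloneqq\{F<\infty\}$. The \emph{regular subdifferential} $\partial F(u)$ consists of all $\xi\in X$ with
\[
F(y)\ge F(u)+\langle\xi,y-u\rangle+o(\|y-u\|)\quad\text{as }y\to u.
\]
For convex $F$, this is the usual subdifferential. The \emph{limiting subdifferential} $\partial_lF(u)$ of \cite{RS} consists of all $\xi\in X$ for which there are sequences with
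\begin{equation}\label{eq:limiting}
\xi_k\in\partial F(u_k),\qquad u_k\to u,\qquad \xi_k\rightharpoonup\xi,\qquad \sup_kF(u_k)<\infty.
\end{equation}
If $F$ is convex and lower semicontinuous (lsc), passing to the limit in the subgradient inequality shows $\partial_lF=\partial F$. A \emph{strong solution} of a Cauchy problem on $(0,T)$, $T\le\infty$, is a function in $H^1_{\rm loc}((0,T);X)$ that attains the initial value continuously and satisfies the inclusion for a.e.\ $t$.

Given $g_0\in\dom(F)$ and a step size $\tau>0$, choose successively
\begin{equation}\label{eq:scheme}
g_{n+1}\in\argmin_{u\in X}\Big\{F(u)+\frac1{2\tau}\|u-g_n\|^2\Big\},
\qquad\text{and set}\quad v_n\coloneqq\frac{g_{n+1}-g_n}{\tau}.
\end{equation}
For any sequence $(x_n)_{n\ge0}$, we write $x_\tau$ for the step function with $x_\tau(0)=x_0$ and $x_\tau=x_n$ on $(n\tau,(n+1)\tau]$. A curve $g$ is a \emph{generalized minimizing movement} on $[0,T]$, in short $g\in\GMM(F,g_0)$, if $g_{\tau_k}\to g$ pointwise on $[0,T]$ for some $\tau_k\downarrow0$ and some choice of minimizers. It is a \emph{minimizing movement}, $g\in\MM(F,g_0)$, if this holds on $[0,\infty)$ for every sequence $\tau_k\downarrow0$.

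\subsection{Flows on \texorpdfstring{$\Ptwo$}{P2(R)}}\label{sec:wasserstein}

Let $(\Ptwo,W_2)$ be the Wasserstein space, $\Lambda$ the Lebesgue measure on $(0,1)$, and $\C(0,1)\subset X$ the closed convex cone of non-decreasing functions. The map sending $\mu$ to its quantile function $Q_\mu$ is an isometry of $\Ptwo$ onto $\C(0,1)$ with inverse $u\mapsto u_\#\Lambda$. The only optimal plan between $\mu$ and $\rho$ is $\pi_{\mu,\rho}\coloneqq(Q_\mu,Q_\rho)_\#\Lambda$, see \cite[Thm.~2.9, Prop.~2.17]{San}.

Suppose that $F=\infty$ outside $\C(0,1)$, and set $\F(\mu)\coloneqq F(Q_\mu)$. The sets $\GMM(\F,\mu_0)$ and $\MM(\F,\mu_0)$ are defined as above with $W_2$ as the distance. For a curve $g$ in $\C(0,1)$ and $\gamma_t\coloneqq g(t)_\#\Lambda$, the isometry has two immediate consequences:
\begin{itemize}
\item[(W1)] It identifies the scheme for $\F$ with \eqref{eq:scheme}. Hence $\gamma$ is a (generalized) minimizing movement of $\F$ if and only if $g$ is one of $F$, and the approximation errors agree.
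\item[(W2)] The curve $\gamma$ is \emph{absolutely continuous} on a bounded interval $I$, meaning $W_2(\gamma_s,\gamma_t)\le\int_s^tm$ for some $m\in L_2(I)$ and all $s\le t$ in $I$, if and only if $g\in H^1(I;X)$.
\end{itemize}
An absolutely continuous curve solves $\partial_t\gamma_t+\partial_x(V_t\gamma_t)=0$ with a velocity field $V_t\in L_2(\gamma_t)$ of minimal norm \cite[Thm.~8.3.1]{AGS}. A locally absolutely continuous curve on $(0,\infty)$ is a \emph{Wasserstein gradient flow} of $\F$ if $-V_t\in\partial\F(\gamma_t)$ for a.e.\ $t$. Here $\xi\in L_2(\mu)$ belongs to $\partial\F(\mu)$ if $\F(\mu)<\infty$ and
\begin{equation}\label{eq:wsub}
\F(\rho)\ge\F(\mu)+\int_{\R^2}\xi(x)(y-x)\dd\pi_{\mu,\rho}(x,y)+o(W_2(\mu,\rho))\quad\text{as }\rho\to\mu.
\end{equation}
The following correspondence is known, cf.\ \cite{BCDP15,DSBHS}. A short proof is given in the appendix.

\begin{lemma}\label{lem:transfer}
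In this setting, $\gamma$ is a Wasserstein gradient flow of $\F$ if and only if $g\in H^1_{\rm loc}((0,\infty);X)$ and $\dot g(t)\in-\partial F(g(t))$ for a.e.\ $t>0$.
\end{lemma}

\section{Distance Kernel MMDs as Differences of Convex Functionals}

We first prove one convergence result that applies to both kernels, and then treat the two signs in turn.

\subsection{A common argument for both kernels}\label{sec:both}

Fix $\nu\in\Ptwo$ and $\lambda>0$. For $u\in X$, let
\[
F_\nu(u)\coloneqq\int_0^1\Big((1-2s)u(s)+\int_0^1|u(s)-Q_\nu(r)|\dd r\Big)\dd s.
\]
The integrand is convex and $2$-Lipschitz in $u(s)$, and by the triangle inequality it is at least $-\|Q_\nu\|_{L_1}$. Hence $F_\nu$ is convex, $2$-Lipschitz and bounded below. Since $\frac12\iint|u(s)-u(r)|\dd r\dd s=\int(2s-1)u(s)\dd s$ for $u\in\C(0,1)$, the MMD functional of $K(x,y)=\pm|x-y|$ is
\[
\frac12\iint K\dd\mu\dd\mu-\iint K\dd\mu\dd\nu=\mp F_\nu(Q_\mu).
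\]
Let $F_H(u)\coloneqq\frac\lambda2\|u'\|^2$ for $u\in H^1(0,1)$ and $F_H(u)\coloneqq\infty$ otherwise. Let $I_{\C(0,1)}$ be $0$ on $\C(0,1)$ and $\infty$ elsewhere. Both are convex and lsc. The regularized functionals of \cite{DRSS} are
\[
\widetilde F_\nu^-\coloneqq F_\nu+F_H(\cdot-Q_\nu)+I_{\C(0,1)},\qquad
\widetilde F_\nu^+\coloneqq-F_\nu+F_H+I_{\C(0,1)},\qquad
\widetilde\F_\nu^\pm(\mu)\coloneqq\widetilde F_\nu^\pm(Q_\mu),
\]
where $Q_\nu\in H^1(0,1)$ is assumed for the negative kernel. Both $\widetilde F_\nu^\pm$ have the domain $\C(0,1)\cap H^1(0,1)$ and the following two properties:
\begin{itemize}
\item[(A1)] $F=A-B$, where $A\colon X\to(-\infty,\infty]$ and $B\colon X\to\R$ are convex, lsc and bounded below, and $B$ is $L$-Lipschitz for some $L\ge0$.
\item[(A2)] The sets $\{u\in X:\|u\|\le c,\ A(u)\le c\}$ are compact for all $c>0$.
\end{itemize}
Indeed, take $(A,B)=(\widetilde F_\nu^-,0)$ and $(A,B)=(F_H+I_{\C(0,1)},F_\nu)$, respectively. The sets in (A2) are then closed in $X$ and bounded in $H^1(0,1)$, which embeds compactly into $X$.

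Testing \eqref{eq:scheme} with $u=g_n$ gives $F(g_{n+1})+\frac\tau2\|v_n\|^2\le F(g_n)$, which accounts for only half of the expected dissipation. A better competitor supplies the other half.

\begin{lemma}[Comparison with the splitting step]\label{lem:step}
Assume {\rm(A1)}, and let $g_n\in\dom(F)$ and $g_{n+1}$ satisfy \eqref{eq:scheme}. Then there are $a_n,b_n,w_n\in X$ with
\[
a_n\in\partial A(g_n+\tau w_n),\qquad b_n\in\partial B(g_n),\qquad w_n=b_n-a_n,
\]
such that
\begin{equation}\label{eq:edi}
F(g_{n+1})+\frac\tau2\|v_n\|^2+\frac\tau2\|w_n\|^2\le F(g_n).
\end{equation}
\end{lemma}

\begin{proof}
As $B$ is convex and continuous, we can pick $b_n\in\partial B(g_n)$. Let $z=g_n+\tau w_n$ be the minimizer of the strongly convex lsc functional $A+\frac1{2\tau}\|\cdot-g_n-\tau b_n\|^2$. Its optimality condition reads $a_n\coloneqq b_n-w_n\in\partial A(z)$. The subgradient inequalities for $A$ at $z$ and for $B$ at $g_n$ give
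\[
F(z)-F(g_n)\le\langle a_n-b_n,z-g_n\rangle=-\tau\|w_n\|^2.
\]
Testing \eqref{eq:scheme} with $u=z$, we conclude
\[
F(g_{n+1})+\frac\tau2\|v_n\|^2\le F(z)+\frac\tau2\|w_n\|^2\le F(g_n)-\frac\tau2\|w_n\|^2.\qedhere
\]
\end{proof}

The subgradients $a_n$ and $b_n$ are taken at different points. This does no harm, because we pass to the limit in $A$ and $B$ separately. For this we use the following form of the chain rule for convex functionals \cite[Lem.~3.3]{Brezis}.

\begin{lemma}[Chain rule]\label{lem:chain}
Let $G\colon X\to(-\infty,\infty]$ be convex, lsc and bounded below, and let $g\in H^1(0,T;X)$ with $G\circ g$ bounded on $[0,T]$. Suppose that $z_k,p_k\in X_T$ satisfy $p_k(t)\in\partial G(z_k(t))$ for a.e.\ $t$, that $z_k\to g$ uniformly, and that $p_k\rightharpoonup p$ in $X_T$. Then
\[
\langle p,\dot g\rangle_T=G(g(T))-G(g(0)).
\]
\end{lemma}

\begin{proof}
Extend $g$ by $g(T)$ for $t>T$. The function $e\coloneqq G\circ g$ is bounded and lsc. For $h>0$, we integrate
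\[
G(z_k(t))+\langle p_k(t),g(t+h)-z_k(t)\rangle\le e(t+h)
\]
over $(0,T)$ and let $k\to\infty$. Fatou's lemma and the lower semicontinuity of $G$ yield
\[
\Big\langle p,\frac{g(\cdot+h)-g}{h}\Big\rangle_T\le\frac1h\int_0^T\big(e(t+h)-e(t)\big)\dd t=e(T)-\frac1h\int_0^he(t)\dd t.
\]
As $h\downarrow0$, the difference quotients tend to $\dot g$ in $X_T$. Since $e$ is lsc at $0$, we get $\langle p,\dot g\rangle_T\le e(T)-e(0)$. Replacing $t$ by $T-t$ in $g$, $z_k$, $p_k$ and $p$ gives the opposite inequality.
\end{proof}

\begin{proposition}\label{prop:main}
Assume {\rm(A1)} and {\rm(A2)}, and let $g_0\in\dom(F)$ and $0<T<\infty$. Then $\GMM(F,g_0)\ne\emptyset$. Every $g\in\GMM(F,g_0)$ belongs to $H^1(0,T;X)$ and satisfies
\[
g(0)=g_0,\qquad\dot g(t)\in-\partial_lF(g(t))\ \text{ for a.e.\ }t\in(0,T),\qquad\|\dot g\|_T^2=F(g_0)-F(g(T)).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Compactness.}
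The functional in \eqref{eq:scheme} is lsc, and by (A1) both $\|u\|$ and $A(u)$ are bounded on its sublevel sets. So minimizers exist by (A2). Take any choice of them, with $\tau\le1$, and put $N\coloneqq\lceil T/\tau\rceil$. We sum \eqref{eq:edi} and use $B(g_{j+1})-B(g_j)\le\tau L\|v_j\|\le\frac\tau4\|v_j\|^2+\tau L^2$ to obtain
\[
A(g_n)+\frac\tau4\sum_{j<n}\big(\|v_j\|^2+\|w_j\|^2\big)\le A(g_0)+L^2(T+1),\qquad n\le N.
\]
As $A$ is bounded below, there is a constant $C>0$ independent of $\tau$ with
\begin{equation}\label{eq:bounds}
\max_{n\le N}A(g_n)\le C,\qquad\tau\sum_{n<N}\big(\|v_n\|^2+\|w_n\|^2\big)\le C.
\end{equation}
Thus the piecewise affine interpolants $\hat g_\tau(t)\coloneqq g_0+\int_0^tv_\tau$ are bounded in $H^1(0,T;X)$, and so they are uniformly bounded and equicontinuous. By convexity $A(\hat g_\tau(t))\le C$, so that by (A2) their values lie in one compact set. Moreover, $\|b_n\|\le L$ and $a_n=b_n-w_n$. By the Arzel\`a--Ascoli theorem and weak compactness, every sequence $\tau\downarrow0$ has a subsequence along which
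\[
\hat g_\tau\to g\ \text{ uniformly on }[0,T],\qquad v_\tau\rightharpoonup\dot g,\quad a_\tau\rightharpoonup a,\quad b_\tau\rightharpoonup b\ \text{ in }X_T,
\]
where $g\in H^1(0,T;X)$, $g(0)=g_0$ and $A\circ g\le C$. By \eqref{eq:bounds}, we have $\|\tau v_n\|,\|\tau w_n\|\le\sqrt{C\tau}$ for $n<N$. Hence $g_\tau$, $g_\tau+\tau v_\tau$ and $g_\tau+\tau w_\tau$ also tend to $g$ uniformly. In particular, $g\in\GMM(F,g_0)$. Every element of $\GMM(F,g_0)$ arises in this way, since we may start from the sequence that defines it.

\emph{Step 2: Strong convergence of the velocities.}
We sum \eqref{eq:edi} over $n<N$. Since $g_N=(g_\tau+\tau v_\tau)(T)\to g(T)$ and $F$ is lsc, we get
\begin{equation}\label{eq:limsup}
\limsup_{\tau\downarrow0}\Big(\tfrac12\|v_\tau\|_T^2+\tfrac12\|w_\tau\|_T^2\Big)\le F(g_0)-F(g(T))=\langle b-a,\dot g\rangle_T=\lim_{\tau\downarrow0}\langle w_\tau,\dot g\rangle_T.
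\end{equation}
The first equality is Lemma~\ref{lem:chain}, applied to $a_\tau\in\partial A(g_\tau+\tau w_\tau)$ and to $b_\tau\in\partial B(g_\tau)$. Now
\[
\tfrac12\|v_\tau-\dot g\|_T^2+\tfrac12\|w_\tau-\dot g\|_T^2
=\Big(\tfrac12\|v_\tau\|_T^2+\tfrac12\|w_\tau\|_T^2-\langle w_\tau,\dot g\rangle_T\Big)+\langle\dot g-v_\tau,\dot g\rangle_T.
\]
The bracket has non-positive upper limit by \eqref{eq:limsup}, and the last term tends to zero. Therefore $v_\tau$ and $w_\tau$ converge to $\dot g$ strongly in $X_T$. The equalities in \eqref{eq:limsup} then give $F(g_0)-F(g(T))=\|\dot g\|_T^2$.

\emph{Step 3: The inclusion.}
Expanding the square in \eqref{eq:scheme} around $g_{n+1}$ shows
\[
F(u)\ge F(g_{n+1})-\langle v_n,u-g_{n+1}\rangle-\frac1{2\tau}\|u-g_{n+1}\|^2\quad\text{for all }u\in X,
\]
so $-v_n\in\partial F(g_{n+1})$. Along a further subsequence, $v_\tau(t)\to\dot g(t)$ for a.e.\ $t$. For such $t$, the points $u_\tau\coloneqq g_\tau(t)+\tau v_\tau(t)$ satisfy $-v_\tau(t)\in\partial F(u_\tau)$, $u_\tau\to g(t)$ and $F(u_\tau)\le F(g_0)$. By \eqref{eq:limiting}, this means $-\dot g(t)\in\partial_lF(g(t))$.
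\end{proof}

\subsection{Flows of the negative kernel}\label{sec:neg}

Here the functional is convex, and monotonicity of its subdifferential provides uniqueness and an error bound. This part of the argument is classical, cf.\ \cite{Brezis,NSV}. We obtain \cite[Thm.~3.4]{DRSS}.

\begin{theorem}\label{thm:neg}
Let $Q_\nu,g_0\in\C(0,1)\cap H^1(0,1)$ and $\mu_0\coloneqq(g_0)_\#\Lambda$. The Cauchy problem
\[
\begin{cases}
\dot g(t)\in-\partial\widetilde F_\nu^-(g(t)),&t\in(0,\infty),\\
g(0)=g_0
\end{cases}
\]
has exactly one strong solution $g$, and $g\in H^1_{\rm loc}([0,\infty);X)$. The curve $\gamma_t\coloneqq g(t)_\#\Lambda$ is the only Wasserstein gradient flow of $\widetilde\F_\nu^-$ with $\gamma(0+)=\mu_0$. The schemes for $\widetilde F_\nu^-$ and $\widetilde\F_\nu^-$ have unique minimizers, and as $\tau\downarrow0$ they converge to $g$ and $\gamma$ uniformly on $[0,\infty)$. In particular, $g\in\MM(\widetilde F_\nu^-,g_0)$ and $\gamma\in\MM(\widetilde\F_\nu^-,\mu_0)$.
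\end{theorem}

\begin{proof}
Let $F\coloneqq\widetilde F_\nu^-$ and $E\coloneqq F(g_0)-\inf F<\infty$. Since $\partial_lF=\partial F$, Proposition~\ref{prop:main} gives a solution on each interval $[0,T]$. By monotonicity of $\partial F$, any two strong solutions satisfy $\frac{\dd}{\dd t}\|g-\tilde g\|^2\le0$, so they agree. Hence these solutions fit together to a unique global one, and $\int_0^\infty\|\dot g\|^2\dd t\le E$. The claim on Wasserstein gradient flows follows from Lemma~\ref{lem:transfer}.

The minimizers in \eqref{eq:scheme} are unique by strict convexity. For $t\in(n\tau,(n+1)\tau)$, we have $\hat g_\tau(t)=g_{n+1}-\theta v_n$ with $\theta=(n+1)\tau-t\in[0,\tau]$. As $-v_n\in\partial F(g_{n+1})$, monotonicity gives for a.e.\ such $t$
\[
\frac12\frac{\dd}{\dd t}\|\hat g_\tau-g\|^2=\langle v_n-\dot g,g_{n+1}-g\rangle+\theta\langle\dot g-v_n,v_n\rangle\le0+\frac\tau4\|\dot g\|^2.
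\]
Thus $\|\hat g_\tau(t)-g(t)\|^2\le\tau E/2$ for all $t\ge0$. Also $\|\tau v_n\|^2\le2\tau E$ by \eqref{eq:edi}, and therefore $\sup_{t\ge0}\|g_\tau(t)-g(t)\|\le3\sqrt{\tau E}$. By (W1), the same conclusions hold in $\Ptwo$.
\end{proof}

\subsection{Flows of the positive kernel}\label{sec:pos}

For the positive kernel, Proposition~\ref{prop:main} gives \cite[Thm.~3.10]{DRSS} at once.

\begin{theorem}\label{thm:pos}
Let $Q_\nu\in\C(0,1)$, $g_0\in\C(0,1)\cap H^1(0,1)$, $\mu_0\coloneqq(g_0)_\#\Lambda$ and $0<T<\infty$. Then $\GMM(\widetilde F_\nu^+,g_0)$ is nonempty, and each of its elements $g$ lies in $H^1(0,T;X)$ and is a strong solution of
\begin{equation}\label{eq:cauchy}
\begin{cases}
\dot g(t)\in-\partial_l\widetilde F_\nu^+(g(t)),&t\in(0,T),\\
g(0)=g_0.
\end{cases}
\end{equation}
The curve $\gamma_t\coloneqq g(t)_\#\Lambda$ is absolutely continuous in $\Ptwo$, satisfies $\gamma(0+)=\mu_0$, and belongs to $\GMM(\widetilde\F_\nu^+,\mu_0)$.
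\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:main} with $A=F_H+I_{\C(0,1)}$ and $B=F_\nu$. The statements on $\gamma$ follow from (W1), (W2) and $W_2(\gamma_t,\mu_0)=\|g(t)-g_0\|$.
\end{proof}

Weak convergence of the velocities alone leads to the relaxed inclusion $\dot g\in\partial B(g)-\partial A(g)$. The next example shows that this is strictly weaker than \eqref{eq:cauchy}, which explains the role of Step~2.

\begin{example}[Resting at the repulsion point $\delta_0$]
Let $\nu=\delta_0$. Both $A=F_H+I_{\C(0,1)}$ and $B=F_\nu$ are minimal at $0$, so $g\equiv0$ solves the relaxed inclusion. Suppose that $0\in\partial_l\widetilde F_\nu^+(0)$, with $u_k\to0$ and $\xi_k\rightharpoonup0$ as in \eqref{eq:limiting}. The energy bound implies $u_k\rightharpoonup0$ in $H^1(0,1)$. Choose $\sigma_k\in[0,1]$ with $u_k\le0$ on $(0,\sigma_k)$ and $u_k\ge0$ on $(\sigma_k,1)$. Then $\beta_k(s)\coloneqq1-2s+\sign(s-\sigma_k)$ belongs to $\partial B(u_k)$. For $\psi\in\C(0,1)\cap H^1(0,1)$, we test $\xi_k\in\partial\widetilde F_\nu^+(u_k)$ with $u_k+\varepsilon\psi$ and let $\varepsilon\downarrow0$. This gives
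\[
\langle\beta_k,\psi\rangle\le\lambda\langle u_k',\psi'\rangle-\langle\xi_k,\psi\rangle,
\]
where the right-hand side tends to $0$. The choices $\psi=\pm1$ force $\sigma_k\to\frac12$. For $\psi(s)=s$, the left-hand side is $\frac13-\sigma_k^2\to\frac1{12}$, a contradiction. Hence $g\equiv0$ does not solve \eqref{eq:cauchy}. \hfill$\Box$
\end{example}

Finally, the monotonicity of quantile functions already provides enough compactness for our argument.

\begin{remark}[Dropping the Sobolev term]\label{rem:unreg}
Theorem~\ref{thm:pos} remains true for $F=I_{\C(0,1)}-F_\nu$ and every $g_0\in\C(0,1)$. Indeed, (A1) holds, and (A2) was used only to find minimizers and to confine the values of $\hat g_\tau$ to a compact set. For $u\in\C(0,1)$ and $r>0$, the convex set
\[
S(u,r)\coloneqq\{y\in\C(0,1):|y-u|\le r\text{ a.e.}\}
\]
is compact in $X$ by Helly's selection theorem and dominated convergence. Replace a competitor $y\in\C(0,1)$ in \eqref{eq:scheme} by
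\[
\max\{g_n-2\tau,\min\{y,g_n+2\tau\}\}\in S(g_n,2\tau).
\]
This changes $y$ only where $d\coloneqq|y-g_n|>2\tau$. There, the integrand of $-F_\nu$ grows by at most $2(d-2\tau)$, while that of the quadratic term drops by $(d^2-4\tau^2)/(2\tau)>2(d-2\tau)$. Consequently, minimizers exist, and all of them lie in $S(g_n,2\tau)$. For $\tau\le1$ and $t\le T$, it follows that $\hat g_\tau(t)\in S(g_0,2T+2)$. The rest of the proof is unchanged. \hfill$\Box$
\end{remark}

\appendix
\section{Appendix}
\subsection{Proof of Lemma \texorpdfstring{\ref{lem:transfer}}{2.1}}

By (W2), the regularity requirements on $\gamma$ and $g$ are equivalent, so we may assume both. We use the following description of the minimal velocity field of an absolutely continuous curve \cite[Prop.~8.4.6]{AGS}: for a.e.\ $t$, the images of optimal plans between $\gamma_t$ and $\gamma_{t+h}$ under $(x,y)\mapsto(x,(y-x)/h)$ converge to $(\mathrm{id},V_t)_\#\gamma_t$ in $\mathcal P_2(\R^2)$ as $h\to0$.

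In our setting, these images are
\[
\Big(g(t),\frac{g(t+h)-g(t)}{h}\Big)_\#\Lambda,
\]
and they converge to $(g(t),\dot g(t))_\#\Lambda$ whenever $g$ is differentiable at $t$. For a.e.\ $t$, this measure is therefore concentrated on the graph of $V_t$, that is, $\dot g(t)=V_t\circ g(t)$.

Next, the integral in \eqref{eq:wsub} equals $\langle\xi\circ Q_\mu,Q_\rho-Q_\mu\rangle$, and $W_2(\mu,\rho)=\|Q_\rho-Q_\mu\|$. Since $Q_\rho$ runs through $\C(0,1)$ and $F=\infty$ elsewhere, we have $\xi\in\partial\F(\mu)$ if and only if $\xi\circ Q_\mu\in\partial F(Q_\mu)$. Taking $\mu=\gamma_t$ and $\xi=-V_t$ completes the proof. \hfill$\Box$

\end{document}
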